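# The Critical Margin for Anytime-Safe Combinatorial Semi-Bandits with Dependent Items

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly selects a set of items whose losses lie in $[0,1]$ and may be arbitrarily dependent. With probability $1-\delta$, the risk of the total loss of every selected set must be at most a budget $b$. The agent must therefore establish that a set is safe before ever observing it. We determine when this is possible. For CVaR, and for every other finite law-invariant coherent risk measure on $L^1$ except the mean, there is a critical margin of order $1/\ln b$. If the optimal safe set has risk at most $b-C/\ln b$, our algorithm LOOCombUCB has logarithmic regret, and its cost of checking safety is worst-case optimal up to a logarithmic factor. At margin $c/\ln b$, every safe policy can be forced into linear regret. Behind both results is a sharp theorem on risk aggregation: for all $1\le q<k$, the $q$-wise marginals of $k$ losses determine the risk of their sum to within order $1/\ln\frac{k}{k-q}$, and no better.

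## 1 Introduction

Marta operates a server on which she runs a different group of jobs every hour. Each job earns revenue and adds a random load. The loads are dependent, because the jobs serve the same customers and exchange work with one another. Her contract says that, for every group she runs, the expected total load over the worst five percent of outcomes must stay below the server's capacity.

Marta would like to try a larger group, but she cannot find out whether it is safe by running it. She can only run parts of it that she already knows to be safe. How close to capacity can she get in this way?

Hou, Tan and Zhong (2023) formalized such problems as *probably anytime-safe* combinatorial semi-bandits. They take the risk of a set to be the sum of its items' variances, so a set can be checked by splitting it into safe pieces. They suggest that the approach extends to measures such as the conditional value-at-risk (CVaR), given suitable concentration bounds. For dependent items, however, the risk of a total is not determined by the laws of the pieces. We have to find out how much of it can be recovered at all.

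**Literature review.** The basic theory of combinatorial semi-bandits allows arbitrary dependence between items (Chen et al., 2013; Kveton et al., 2015). Risk criteria for bandits were studied by Cassel et al. (2018) and Bhat and Prashanth (2019). Ayyagari and Dukkipati (2021) optimize CVaR in semi-bandits by convolving the item distributions, which relies on independence. These works do not forbid risky actions. Hu et al. (2026) protect a baseline in semi-bandits, but their guarantee is cumulative.

In *safe exploration*, untried actions are usually certified through a linear model (Amani et al., 2019; Khezeli and Bitar, 2020) or through smoothness (Sui et al., 2015). In our problem, adding one item raises the risk by at most $1$. A Lipschitz argument therefore reaches the sets whose margin exceeds $1$. It leaves open whether any positive margin is needed.

*Risk aggregation* bounds the risk of a sum from partial information about its terms. Overlapping multivariate marginals are treated by Embrechts and Puccetti (2010) and Doan et al. (2015), and small perturbations of the dependence by De Vecchi et al. (2026). For bits, the information in all $q$-wise marginals is the subject of approximate inclusion–exclusion (Linial and Nisan, 1990) and bounded indistinguishability (Bogdanov et al., 2016, 2019). For real losses, matching $q$ moments gives an error of order $k/q$ by polynomial approximation (compare Kong and Valiant, 2017). That bound is still a constant at $q=k-1$, the case that governs safe exploration. To our knowledge, the correct order in this case was not known.

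**Main Contributions.**

1. *The critical margin.* For every risk measure in the class above, the margin needed for sublinear regret is $\Theta(1/\ln b)$ (Theorem 5.1). Below it, regret can be linear at every confidence level. Concentration bounds alone therefore cannot extend anytime safety to the CVaR of dependent items.
2. *An algorithm.* LOOCombUCB certifies a set by playing it with one random item removed and then deconvolving. Above the critical margin it has logarithmic regret (Theorem 4.1), with a nearly matching lower bound (Theorem 4.2).
3. *Risk from marginals.* The worst-case ambiguity left by the $q$-wise marginals of $k$ losses is $\Theta(1/\ln\frac{k}{k-q})$ for all $1\le q<k$ (Theorem 5.2).

## 2 Problem Setup

Throughout, $c$ and $C$ denote positive absolute constants, and $c_\rho>0$ depends only on the risk measure. Their values may change between lines.

**Risk measures.** For an integrable random variable $Z$, let $H_Z(\tau):=\mathbb E(Z-\tau)_+$. A *risk measure* is a real-valued function $\rho$ of the law of $Z$ that satisfies, for some $\lambda\ge1$,

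- **(R1)** $\rho(aZ+a')=a\rho(Z)+a'$ for all $a\ge0$ and $a'\in\mathbb R$;
- **(R2)** $\rho(Z)-\rho(Z')\le\lambda\sup_{\tau}\big(H_Z(\tau)-H_{Z'}(\tau)\big)$.

We call $\rho$ *nontrivial* if it is not the expectation.

The main example is $\mathrm{CVaR}_\alpha(Z)=\inf_\tau\{\tau+H_Z(\tau)/\alpha\}$, with $\lambda=1/\alpha$. Both properties pass to any supremum of mixtures $\int\mathrm{CVaR}_\alpha\,m(d\alpha)$ with $\int\alpha^{-1}m(d\alpha)\le\lambda$. By Kusuoka's representation (Kusuoka, 2001; Shapiro, 2013), this covers all law-invariant coherent risk measures that are finite on $L^1$.

We use only (R1) and (R2). They imply that $\rho$ is monotone, that $\rho(Z)\ge\mathbb EZ$ (by Jensen's inequality), and that $\rho$ is $\lambda$-Lipschitz in the Wasserstein distance $\mathcal W_1$.

**Instances.** There are $L$ items and a downward-closed family $\mathcal A\subset2^{[L]}$ of *solutions*, each of size at most $K$. Item $i$ has a reward $W_i\in[0,1]$ with mean $\mu_i$, and a loss $X_i\in[0,1]$. The joint law $\nu$ of all rewards and losses is unknown and arbitrary. Write $\mu_S=\sum_{i\in S}\mu_i$ and $X_S=\sum_{i\in S}X_i$.

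Given a budget $b\ge2$, a solution $S$ is *safe* if $\rho(X_S)\le b$. Its *risk gap*, or margin, is $\Gamma_S:=|b-\rho(X_S)|$. Solutions with at most $b$ items are always safe.

The agent is given a downward-closed family $\mathcal A_0\subset\mathcal A$ of *seeds*, which are known to be safe. It contains all solutions with at most $b$ items and need not contain any others. An *instance* is a law $\nu$ under which all seeds are safe. Let $N:=|\mathcal A\setminus\mathcal A_0|$, and assume $N\ge1$.

Let $S^\star$ be a safe solution with the largest mean $\mu^\star$, with ties broken toward larger risk gap. Put $\Delta_S:=\mu^\star-\mu_S$. Let $\Delta_i$ be the smallest positive $\Delta_S$ over safe $S\ni i$, or $\infty$ if there is none.

**Policies.** The agent knows $\mathcal A,\mathcal A_0,\rho,b$ and the horizon $T$. In round $t$ it selects $S_t\in\mathcal A$ and observes $(W_i,X_i)_{i\in S_t}$ from a fresh draw of $\nu$. Its regret is
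$$\mathrm{Reg}(T):=\mathbb E\sum_{t=1}^T(\mu^\star-\mu_{S_t})_+ .$$
The positive part prevents a policy from profiting from unsafe solutions. A policy is *$\delta$-safe* if, on every instance, all of $S_1,\dots,S_T$ are safe with probability at least $1-\delta$.

**Definition 2.1.** The *critical margin* $\gamma^\star_\rho(b)$ is the infimum of all $\gamma$ with the following property. For every $(\mathcal A,\mathcal A_0)$ and $\delta\in(0,1)$, there are $\delta$-safe policies, one for each $T$, with $\mathrm{Reg}(T)=o(T)$ on every instance with $\Gamma_{S^\star}\ge\gamma$.

## 3 Our Algorithm: LOOCombUCB

Leave-One-Out Combinatorial UCB chooses its targets optimistically, as CombUCB1 does (Kveton et al., 2015). Its new component is the check that precedes the first play of a set.

**Statistics.** Let $x\in[0,1]^m$, with $m\ge3$, be the losses of a set, and let $s=\sum_lx_l$. Suppose that coordinate $j$ is not observed. Define
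$$s_j=\sum_{l\ne j}x_l,\qquad \hat s_j=\frac{m\,s_j}{m-1},\qquad u_j(\xi)=\frac1{m-1}\sum_{l\ne j}e^{-\mathrm i\xi x_l},\qquad \psi(u)=\frac{\bar u}{\max\{|u|^2,m^{-1/2}\}} .$$
The function $\psi$ is a regularized reciprocal, as in ridge deconvolution (Hall and Meister, 2007). Our estimate of $(s-\tau)_+$ is
$$Y_j(x,\tau):=(\hat s_j-\tau)_++\frac1{2\pi}\int_{\mathbb R}\mathrm{Re}\Big[e^{\mathrm i\xi(\hat s_j-\tau)}-e^{\mathrm i\xi(s_j-\tau)}\psi(u_j(\xi))\Big]\frac{d\xi}{\xi^2}.\tag{1}$$
It does not depend on $x_j$.

**Lemma 3.1 (Leave-one-out deconvolution).** For all $m\ge3$, $x\in[0,1]^m$ and $\tau\ge0$, we have $Y_j(x,\tau)\in[-m,2m]$ and
$$\Big|\frac1m\sum_{j=1}^mY_j(x,\tau)-(s-\tau)_+\Big|\le\frac2{\ln m}.$$

The lemma holds for every $x$, so it requires no assumption on the dependence. Set
$$\varepsilon=\frac2{\ln b},\qquad\gamma_b=\frac{6\lambda}{\ln b},\qquad\ell=\ln\frac{2NT^2(K^2+1)}\delta,\qquad\mathrm{rad}(n)=3K\sqrt{\frac{\ell}{2n}},$$
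and let $\mathcal T=\{0,1/K,2/K,\dots,K\}$.

A *check* of a solution $B$ draws $j\in B$ uniformly, plays $B\setminus\{j\}$, and records (1), with $m=|B|$, for each $\tau\in\mathcal T$. After $n_B$ checks with averages $\bar Y_B(\tau)$, the confidence set is
$$\mathcal P_B=\big\{\text{laws of }Z\in[0,K]:\ |H_Z(\tau)-\bar Y_B(\tau)|\le\varepsilon+\mathrm{rad}(n_B)\ \text{ for all }\tau\in\mathcal T\big\}.$$

For the rewards, let $n_i$ be the number of observations of item $i$ and $\hat\mu_i$ their average. With $\ell_\mu=\ln(LT)$, put $U_i=\min\{1,\hat\mu_i+\sqrt{\ell_\mu/n_i}\}$, and $U_i=1$ if $n_i=0$.

**Dynamics.**

> **Algorithm 1: LOOCombUCB.** Initially the seeds are *certified* and nothing is *discarded*. In each round:
>
> 1. Choose $A_t$ to maximize $\sum_{i\in A}U_i$ over the solutions $A$ that contain no discarded set.
> 2. If $A_t$ is certified, play it.
> 3. Otherwise, take an inclusion-minimal uncertified $B\subset A_t$ and check it once.
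>    - If every law in $\mathcal P_B$ has risk at most $b$, certify $B$.
>    - Otherwise, discard $B$ if no law in $\mathcal P_B$ has risk at most $b$, or if $\mathrm{rad}(n_B)\le\gamma_b/(24\lambda)$.

By the minimality of $B$, the algorithm plays only certified sets. Since $B$ is not a seed, $|B|>b\ge2$, so Lemma 3.1 applies with error at most $\varepsilon$.

## 4 Problem-dependent Bounds

### 4.1 Problem-dependent Upper Bound

**Theorem 4.1 (Upper bound).** Let $T\ge L$ and $\delta\in(0,1)$. LOOCombUCB is $\delta$-safe. On every instance with $\Gamma_{S^\star}\ge\gamma_b$,
$$\mathrm{Reg}(T)\le C\big(\mathrm{Reg}_1(T)+\mathrm{Reg}_2(T)+KL\ln T\big),$$
where
$$\mathrm{Reg}_1(T)=\min\Big\{\sum_{i=1}^L\frac{K\ln T}{\Delta_i},\ \sqrt{KLT\ln T}\Big\},\qquad \mathrm{Reg}_2(T)=\ln(2N)\sum_{S\in\mathcal A\setminus\mathcal A_0}\frac{\lambda^2K^2\ln(NT/\delta)}{\max\{\Gamma_S,\gamma_b\}^2}.$$

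The term $\mathrm{Reg}_1$ is the usual bound for unconstrained semi-bandits, and $\mathrm{Reg}_2$ is the cost of checking safety. A set with risk gap $\Gamma\ge\gamma_b$ is settled after $O(\lambda^2K^2\ell/\Gamma^2)$ checks. Hoeffding's inequality gives the same order for an agent that may sample the set itself.

The proof uses the assumption on $S^\star$ only to show that none of its subsets is discarded. On an arbitrary instance, the same bound therefore holds against the best solution of risk at most $b-\gamma_b$, with mean gaps measured from that solution.

### 4.2 Problem-dependent Lower Bound

**Theorem 4.2 (Lower bound).** Let $N\ge1$, $0<\Gamma\le1/4$ and $K=\lceil2b\rceil$. There are a pair $(\mathcal A,\mathcal A_0)$, with $L=K(N+1)$ items and $N$ non-seeds, and an instance $\nu$ with the following properties. Every non-seed has risk gap $\Gamma$, every $\Delta_i\ge1/2$, and $\Gamma_{S^\star}=b$. If a sequence of $(1/T)$-safe policies has regret $T^{o(1)}$ on every instance with $\Gamma_{S^\star}\ge\Gamma$, then on $\nu$,
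$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\ge\frac{cNK^2}{\lambda\Gamma^2}.$$

Substituting these instances into Theorem 4.1 gives the following.

**Corollary 4.3 (Tightness).** Let $\gamma_b\le\Gamma\le1/4$ and $\delta=1/T$. On the instances of Theorem 4.2, the regret of LOOCombUCB is asymptotically within a factor $C\lambda^3\ln(2N)$ of the lower bound.

The assumption on the margin cannot be removed.

**Theorem 4.4 (Impossibility result).** Let $\rho$ be nontrivial, $b\ge2$, $L=K=\lceil2b\rceil+2$ and $\mathcal A=2^{[L]}$. There is an instance with $\Gamma_{S^\star}\ge c_\rho/\ln b$ on which, for all $T$ and $\delta$, every $\delta$-safe policy has
$$\mathrm{Reg}(T)\ge(1-\delta)T .$$
This holds even if the rewards are known and every proper subset of $[L]$ is a seed.

## 5 Problem-independent Bounds

Theorems 4.1 and 4.4 together give our main result.

**Theorem 5.1 (Critical margin).** For every nontrivial risk measure and every $b\ge2$,
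$$\frac{c_\rho}{\ln b}\ \le\ \gamma^\star_\rho(b)\ \le\ \frac{6\lambda}{\ln b}.$$

The logarithm comes from a fact that does not involve learning. Say that $X,X'\in[0,1]^k$ have *the same $q$-marginals* if every set of $q$ coordinates has the same joint law under both. Let $D_\rho(k,q)$ be the supremum of $\rho(\sum_iX'_i)-\rho(\sum_iX_i)$ over such pairs.

**Theorem 5.2 (Risk from marginals).** For every nontrivial risk measure and all $1\le q<k$,
$$\frac{c_\rho}{\ln\frac k{k-q}}\ \le\ D_\rho(k,q)\ \le\ \frac{C\lambda}{\ln\frac k{k-q}} .$$

For $q\le k/2$ this is the order $k/q$ that polynomial approximation suggests. At $q=k-1$ it is $1/\ln k$. By contrast, the mean of a sum is determined by the 1-marginals, and its variance by the 2-marginals. This is why no such obstruction appears for variance constraints once pairs can be observed.

**Remark 5.3 (Small steps are necessary).** The proof of Theorem 4.4 works for any $q$ with $K/2\le q<K$ when only sets of at most $b$ items are seeds. It gives an instance with margin at least $c_\rho/\ln\frac K{K-q}$ on which a $\delta$-safe policy has probability at most $\delta$ of playing $S^\star$ after playing only sets of at most $q$ items. In particular, a policy that certifies sets using only these seeds needs a constant margin.

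## 6 Proof Sketch of the Critical Margin (Theorem 5.1)

Fix the realized losses $x$. Removing a random item subtracts noise from the total. The law of this noise is the empirical distribution of the coordinates of $x$, and the remaining coordinates reveal it up to $O(1/m)$. We can therefore divide by its characteristic function $\varphi$, except at frequencies where $\varphi$ is small.

Such frequencies can be as low as $\pi$, so a frequency cutoff would leave a constant error. However, the function $(\cdot-\tau)_+$ weights frequencies by $d\xi/\xi^2$. For every law on $[0,1]$, the integral of $\ln(1/|\varphi|)$ against this weight is at most $\pi/2$. The frequencies with $|\varphi|<m^{-1/4}$ thus have weight $O(1/\ln m)$, wherever they lie.

For the lower bound, let each item be an average of $n\asymp\ln k$ fair bits. Removing one item then damps all frequencies in a band of order $n$ by a large power of $k$. We reweight this law so that the total lies in a window of width about $1/n$. Inside the window we place one of two laws that have different risks and differ only at the damped frequencies. A small correction makes their marginals agree exactly.

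# Appendices

Appendix A contains two auxiliary lemmas. Appendix B proves the upper bounds and Appendix C the lower bounds. Appendix D discusses limitations.

## A Auxiliary results

We use the standard identity
$$v_+=\frac v2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos\xi v}{\xi^2}\,d\xi .\tag{2}$$
The next lemma is a form of the classical logarithmic-integral bound.

**Lemma A.1.** If $V\in[0,1]$ and $\varphi(\xi)=\mathbb Ee^{\mathrm i\xi V}$, then $\int_{\mathbb R}\ln\frac1{|\varphi(\xi)|}\frac{d\xi}{\xi^2}\le\frac\pi2$. Consequently, for $m>1$,
$$\int_{\{|\varphi|<m^{-1/4}\}}\frac{d\xi}{\xi^2}\le\frac{2\pi}{\ln m}.\tag{3}$$

*Proof.* The function $\varphi$ is entire and is bounded by $1$ on the closed upper half-plane. The Poisson inequality for bounded analytic functions (Garnett, 1981, Section II.4) states that, for $y>0$,
$$\ln|\varphi(\mathrm iy)|\le\frac y\pi\int_{\mathbb R}\frac{\ln|\varphi(\xi)|}{\xi^2+y^2}\,d\xi .$$
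By Jensen's inequality, $\ln\varphi(\mathrm iy)=\ln\mathbb Ee^{-yV}\ge-y\,\mathbb EV$. Hence $\int\ln(1/|\varphi|)\,(\xi^2+y^2)^{-1}d\xi\le\pi\,\mathbb EV$. Let $y\downarrow0$ and apply monotone convergence. Replacing $V$ by $1-V$ leaves $|\varphi|$ unchanged on $\mathbb R$, so we may assume $\mathbb EV\le1/2$. Markov's inequality gives (3). ∎

It is classical that different characteristic functions can agree near the origin. We need a pair that $\rho$ separates. For a summable sequence $h$ on $\mathbb Z$, write $\hat h(\theta)=\sum_jh(j)e^{-\mathrm ij\theta}$ and $\|h\|=\sum_j(1+|j|)|h(j)|$. For probability laws, convergence in $\|\cdot\|$ implies convergence in $\mathcal W_1$, and hence convergence of $\rho$.

**Lemma A.2.** If $\rho$ is nontrivial, there are $\theta_0\in(0,\pi)$ and laws $F,G$ on $\mathbb Z$ with finite first moments such that $\rho(F)<\rho(G)$ and $\hat F=\hat G$ on $[-\theta_0,\theta_0]$.

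*Proof.* Some $Z$ has $\rho(Z)>\mathbb EZ$. By $\mathcal W_1$-continuity, we may assume that $Z$ takes finitely many rational values with rational probabilities. Centering and rescaling by (R1) gives a finitely supported law $G_0$ on $\mathbb Z$ with mean zero and $\rho(G_0)>0$. Let $F_0$ be the point mass at $0$ and put $h_0=G_0-F_0$. Then $\sum_jh_0(j)=\sum_jj\,h_0(j)=0$.

Take a real even Schwartz function $f$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $w\ge1$, let $f_w(j)=f(j/w)/w$ and $d=h_0*f_w$. By Poisson summation, $\hat f_w=1$ on $[-1/w,1/w]$. So $\hat d=\hat h_0$ there, and in particular $\sum_jd(j)=0$.

Taylor's theorem and the two vanishing moments of $h_0$ give $|d(j)|=O\big(w^{-3}(1+|j|/w)^{-4}\big)$. Thus $\|d\|=O(1/w)$. Let $d_+$ and $d_-$ be the positive and negative parts of $d$, and let $\sigma$ be their common mass. Put
$$F=\frac{F_0+d_+}{1+\sigma},\qquad G=\frac{G_0+d_-}{1+\sigma}.$$
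Then $G-F=(h_0-d)/(1+\sigma)$, whose transform vanishes on $[-1/w,1/w]$. As $w\to\infty$, $\rho(F)\to0$ and $\rho(G)\to\rho(G_0)>0$. Fix a large $w$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 3.1

Let $\eta=m^{-1/4}$, so $\eta<7/8$. The function $\psi$ equals $1/u$ for $|u|\ge\eta$ and $\bar u/\eta^2$ otherwise. It is bounded by $1/\eta$ and is $\eta^{-2}$-Lipschitz. It also satisfies $\psi(e^{\mathrm i\theta}u)=e^{-\mathrm i\theta}\psi(u)$.

**Step 1: Range.** Put $\bar x_j=s_j/(m-1)=\hat s_j-s_j$ and $v_j=e^{\mathrm i\xi\bar x_j}u_j$. The bracket in (1) has modulus $|1-\psi(v_j)|$. A variable in $[0,1]$ has variance at most $1/4$, so $|v_j-1|\le\xi^2/8$.

For $|\xi|\le1$ this gives $|u_j|\ge7/8$ and $|1-\psi(v_j)|\le\xi^2/7$. For $|\xi|>1$ we have $|1-\psi(v_j)|\le1+1/\eta$. The integral in (1) therefore converges absolutely, and the second term of (1) has modulus at most $(8/7+m^{1/4})/\pi\le m$. The first term lies in $[0,m]$.

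**Step 2: Bias.** Let $y_j=e^{-\mathrm i\xi x_j}$, $u=\frac1m\sum_jy_j$ and $M(\xi)=\frac1m\sum_jy_j\psi(u_j)$. Since $\frac1m\sum_j\hat s_j=s$, identity (2) gives
$$\frac1m\sum_jY_j(x,\tau)-(s-\tau)_+=\frac1{2\pi}\int_{\mathbb R}\mathrm{Re}\big[e^{\mathrm i\xi(s-\tau)}(1-M(\xi))\big]\frac{d\xi}{\xi^2}.\tag{4}$$
Note that $u-u_j=(y_j-u)/(m-1)$ and $y_j-u_j=m(y_j-u)/(m-1)$.

Suppose $|\xi|\le1$. As in Step 1, $|u|\ge7/8$. Using $\sum_j(y_j-u)=0$, we obtain
$$M-1=\frac1{m-1}\sum_j(y_j-u)\Big(\frac1{u_j}-\frac1u\Big)=\frac1{(m-1)^2}\sum_j\frac{(y_j-u)^2}{u\,u_j}.$$
Moreover, $\sum_j|y_j-u|^2\le\sum_j|y_j-e^{-\mathrm i\xi/2}|^2\le m\xi^2/4$. Hence
$$|M-1|\le\frac{16\,m\,\xi^2}{49(m-1)^2}\le\frac{\xi^2}m .$$

Suppose $|\xi|>1$. The Lipschitz bound gives $|M-u\psi(u)|\le2\sqrt m/(m-1)\le3/\sqrt m$. Also $u\psi(u)=\min\{1,|u|^2/\eta^2\}$. Therefore
$$|1-M|\le3/\sqrt m+\mathbb 1\{|u|<\eta\}.$$

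The conjugate of $u$ is the characteristic function of the empirical law of $x_1,\dots,x_m$. By (3), the modulus of (4) is at most
$$\frac1{2\pi}\Big(\frac2m+\frac6{\sqrt m}+\frac{2\pi}{\ln m}\Big)\le\frac4{\pi\sqrt m}+\frac1{\ln m}\le\frac2{\ln m}.$$
The last step uses $\ln m\le(2/e)\sqrt m$. ∎

### B.2 Proof of Theorem 4.1

**Step 1: Good events.** The decision to check $B$ is made before the index $j$ and the losses of that round are drawn. The records of $B$ can therefore be viewed as an initial segment of an i.i.d. sequence. By Lemma 3.1, the record at $\tau$ lies in $[-K,2K]$, and its mean is within $\varepsilon$ of $H_{X_B}(\tau)$.

Let $\mathcal E^\rho$ be the event that $\mathcal P_B$ contains the law of $X_B$ after every check of every $B$. Hoeffding's inequality and a union bound over $B$, $n_B\le T$ and $\tau\in\mathcal T$ show that $\mathcal E^\rho$ fails with probability at most $\delta/T$. On $\mathcal E^\rho$ every certified set is safe. So the algorithm is $\delta$-safe.

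Let $\beta(n)=\min\{1,2\sqrt{\ell_\mu/n}\}$ and $\beta(0)=1$. Let $\mathcal E^\mu$ be the event that $0\le U_i-\mu_i\le\beta(n_i)$ for all items in all rounds. By Hoeffding's inequality, it fails with probability at most $2/(LT)$. The two failure events contribute at most $3K$ to the regret. From now on we work on $\mathcal E^\rho\cap\mathcal E^\mu$.

**Step 2: Number of checks.** Let the law of $Z$ belong to $\mathcal P_B$. On $\mathcal T$, we have $|H_Z-H_{X_B}|\le2\varepsilon+2\,\mathrm{rad}(n_B)$. The function $H_Z-H_{X_B}$ is 1-Lipschitz, constant on $(-\infty,0]$ and zero on $[K,\infty)$. Since $K>b$, half the grid spacing satisfies $1/(2K)\le\varepsilon/4$. By (R2) and $\gamma_b=3\lambda\varepsilon$,
$$|\rho(Z)-\rho(X_B)|\le\tfrac34\gamma_b+2\lambda\,\mathrm{rad}(n_B).\tag{5}$$

Suppose $\mathrm{rad}(n_B)\le\max\{\Gamma_B,\gamma_b\}/(24\lambda)$. If $\Gamma_B\ge\gamma_b$, the right side of (5) is at most $\frac56\Gamma_B$, so $B$ is certified if it is safe and discarded if it is not. If $\Gamma_B<\gamma_b$, the last rule of the algorithm ensures that $B$ is certified or discarded. In both cases $B$ is never checked again.

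Since $\max\{\Gamma_B,\gamma_b\}\le3\lambda K$, rounding $n_B$ up to an integer costs only a constant factor. The total number of checks is therefore
$$T_{\rm ch}\le C\sum_{B\in\mathcal A\setminus\mathcal A_0}\frac{\lambda^2K^2\ell}{\max\{\Gamma_B,\gamma_b\}^2}.\tag{6}$$

By monotonicity, every $B\subset S^\star$ is safe with $\Gamma_B\ge\gamma_b$. Its confidence set always contains a safe law, and it is certified no later than the check at which $\mathrm{rad}(n_B)\le\gamma_b/(24\lambda)$. So it is never discarded, and in every round
$$\mu^\star\le\sum_{i\in A_t}U_i.\tag{7}$$

**Step 3: Regret due to suboptimality.** Each play of item $i$ increases $n_i$. By the Cauchy–Schwarz inequality, for any collection of $T'$ rounds,
$$\sum_t\sum_{i\in S_t}\beta(n_i)\le L+4\sqrt{\ell_\mu KLT'}.\tag{8}$$
In a round without a check, $S_t=A_t$ is safe, and (7) gives $\Delta_{S_t}\le\sum_{i\in S_t}\beta(n_i)$. Together with (8), this gives the second expression in $\mathrm{Reg}_1$.

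For the first expression we use the reverse amortization of Wang and Chen (2017). If $\Delta_{S_t}>0$, then
$$\Delta_{S_t}\le2\sum_{i\in S_t}\Big(\beta(n_i)-\frac{\Delta_{S_t}}{2K}\Big)\le2\sum_{i\in S_t}\beta(n_i)\,\mathbb 1\Big\{\beta(n_i)>\frac{\Delta_i}{2K}\Big\}.$$
The indicator vanishes once $n_i\ge16K^2\ell_\mu/\Delta_i^2$. So item $i$ contributes at most $2+32K\ell_\mu/\Delta_i$ in total.

**Step 4: Regret due to checking.** Suppose that $B\subset A_t$ is checked. All $2^{|A_t\setminus B|}$ sets between $B$ and $A_t$ are solutions and none is a seed. Hence $|A_t\setminus S_t|\le1+\log_2N$. By (7) and $U_i\le1$,
$$\mu^\star-\mu_{S_t}\le1+\log_2N+\sum_{i\in S_t}\beta(n_i).$$
By (8), the checks cost at most $(3+\log_2N)T_{\rm ch}+L+2\ell_\mu KL$ in total. Substitute (6). Since $3\le K\le L\le T$ without loss of generality, we have $\ell_\mu\le2\ln T$ and $\ell\le C\ln(NT/\delta)$. ∎

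### B.3 Proof of the upper bound in Theorem 5.2

Let $X,X'$ have the same $q$-marginals, and let $Z,Z'$ be their sums. Put $r=k-q$ and $R=k/r$. By (R2), it suffices to show that $\sup_\tau|H_Z(\tau)-H_{Z'}(\tau)|\le C/\ln R$. The first $q$ moments of $Z$ and $Z'$ agree. Let $R_0$ be a large absolute constant.

**Case 1: $R\le R_0$.** By Jackson's theorem, a 1-Lipschitz function on $[0,k]$ is within $Ck/q$ of a polynomial of degree at most $q$. This suffices, because $k/q=R/(R-1)\le R_0/\ln R$.

**Case 2: $R>R_0$.** Let $\Phi(\xi)=|\mathbb Ee^{\mathrm i\xi Z}-\mathbb Ee^{\mathrm i\xi Z'}|$. The means agree, so by (2) it suffices to bound $\int\Phi(\xi)\,\xi^{-2}d\xi$.

For $|\xi|\le1/(2e)$, expand $e^{\mathrm i\xi s}$ about $s=k/2$ to degree $q$. Since $q\ge k/2\ge R/2$,
$$\Phi(\xi)\le\frac{2(|\xi|k/2)^{q+1}}{(q+1)!}\le2(e|\xi|)^{q+1}\le C\xi^2\,2^{-R/2}.\tag{9}$$

Now fix any $\xi$. For $x\in[0,1]^k$, put $z_j=e^{\mathrm i\xi x_j}$ and $t(x)=|\frac1k\sum_jz_j|^2$. Let $n=\lfloor R^{1/10}\rfloor\ge16$ and $d=rn$. For an integer $a\in[2r,d]$, draw independent uniform indices $I_1,\dots,I_a,I'_1,\dots,I'_a$ from $[k]$. Then
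$$e^{\mathrm i\xi\sum_jx_j}\,t(x)^a=\mathbb E_{I,I'}\Big[\prod_{j=1}^kz_j\prod_{l=1}^a\bar z_{I_l}z_{I'_l}\Big].\tag{10}$$

Call $l$ *bad* if $I_l\in\{I'_1,\dots,I'_a,I_1,\dots,I_{l-1}\}$. Given these other indices, this has probability at most $2a/k\le2n/R$. So the probability of more than $a/4$ bad positions is at most $2^a(2n/R)^{a/4}$.

Suppose there are at most $a/4$ bad positions. The other positions carry distinct indices that do not occur in $I'$, and each bad position repeats at most one of them. So at least $a/2\ge r$ indices occur exactly once in $I$ and never in $I'$. These coordinates cancel from the product in (10). The product then depends on at most $q$ coordinates and has the same expectation under $X$ and $X'$. Hence
$$\big|\mathbb E\,e^{\mathrm i\xi Z}t(X)^a-\mathbb E\,e^{\mathrm i\xi Z'}t(X')^a\big|\le2(32n/R)^{a/4}.\tag{11}$$

By inclusion–exclusion,
$$\chi(t):=\mathbb P\big(\mathrm{Bin}(d,t)\ge2r\big)=\sum_{a=2r}^d(-1)^{a}\binom{a-1}{2r-1}\binom da\,t^a .$$
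The coefficient of $t^a$ has modulus at most $2^a(ed/a)^a\le(en)^a$. By (11),
$$\big|\mathbb E\,e^{\mathrm i\xi Z}\chi(t(X))-\mathbb E\,e^{\mathrm i\xi Z'}\chi(t(X'))\big|\le2\sum_{a\ge2}(7R^{-1/8})^a\le CR^{-1/4}.$$
If $t\ge n^{-1/2}$, then $dt\ge r\sqrt n\ge4r$, and Chebyshev's inequality gives $1-\chi(t)\le4/\sqrt n$. Therefore
$$\Phi(\xi)\le CR^{-1/20}+\mathbb P\big(t(X)<n^{-1/2}\big)+\mathbb P\big(t(X')<n^{-1/2}\big).\tag{12}$$

For each fixed $x$, (3) shows that $\{\xi:t(x)<n^{-1/2}\}$ has measure at most $2\pi/\ln n$ under $d\xi/\xi^2$. Integrate (12) over $|\xi|>1/(2e)$ using Fubini's theorem, and add the contribution of (9). This gives
$$\int_{\mathbb R}\Phi(\xi)\frac{d\xi}{\xi^2}\le C2^{-R/2}+CR^{-1/20}+\frac{4\pi}{\ln n}\le\frac C{\ln R}.\qquad∎$$

## C Proofs of the Lower Bounds

### C.1 Indistinguishable losses

**Lemma C.1.** Let $\rho$ be nontrivial and $k/2\le q<k$. There are $X,X'\in[0,1]^k$ with the same $q$-marginals such that
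$$\rho\Big(\sum_iX'_i\Big)-\rho\Big(\sum_iX_i\Big)\ge\frac{c_\rho}{\ln\frac k{k-q}},$$
and both risks lie in $[k/2-1,\,k/2+1]$.

*Proof.* Take $F,G,\theta_0$ from Lemma A.2. Put $h=G-F$ and $\kappa=-\ln\cos(\theta_0/2)>0$. Let $r=k-q$ and $R=k/r\ge2$. Let $A$ be a large constant depending only on $\rho$, and let $n$ be the smallest even integer with $n\ge A\ln R$.

Let $Q$ be the law under which $nX_1,\dots,nX_k$ are independent $\mathrm{Bin}(n,1/2)$ variables. Define the integer $J=n(\sum_iX_i-k/2)$.

**Step 1: $h(J)$ is nearly invisible to $q$ coordinates.** Let $z_i(\theta)=e^{\mathrm i\theta n(X_i-1/2)}$. By Fourier inversion,
$$h(J)=\frac1{2\pi}\int_{\theta_0\le|\theta|\le\pi}\hat h(\theta)\prod_{i=1}^kz_i(\theta)\,d\theta .$$
On this range, $\zeta:=\mathbb E_Qz_i=\cos^n(\theta/2)$ lies in $[0,\eta]$, where $\eta=e^{-\kappa n}$. We use the Hoeffding decomposition
$$\prod_iz_i=\sum_{I\subset[k]}\zeta^{|I|}\prod_{i\notin I}(z_i-\zeta).$$
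A term with $|I|<r$ has more than $q$ independent centered factors. Its conditional mean under $Q$, given any $q$ coordinates, is zero.

Integrating and taking real parts, we can write $h(J)=h_{\rm top}+g$. Here $h_{\rm top}$ collects the terms with $|I|<r$, so it has zero conditional mean given any $q$ coordinates. Since $|\hat h|\le2$ and $\binom kj\le\binom kr\binom{k-r}{j-r}$, the remainder satisfies
$$|g|\le2\sum_{j\ge r}\binom kj\eta^j(1+\eta)^{k-j}\le2\binom kr\eta^r(1+2\eta)^{k}\le2\big(eR\eta\,e^{2\eta R}\big)^r .$$
For large $A$, we have $\eta\le R^{-\kappa A}\le e^{-4}R^{-2}$. Then $|g|\le\omega:=2\eta^{r/2}$.

**Step 2: Exact agreement of the marginals.** Let $X$ and $X'$ have densities with respect to $Q$ proportional to
$$F(J)+g+\omega\qquad\text{and}\qquad G(J)+\omega,$$
respectively. Both functions are nonnegative, and the second minus the first is $h_{\rm top}$. So they have the same positive integral, and $X$ and $X'$ have the same $q$-marginals.

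**Step 3: The risks.** Under $Q$, $J+nk/2$ is $\mathrm{Bin}(nk,1/2)$. Thus $p_0:=Q(J=0)\ge1/\sqrt{2nk}$ and $\mathbb E_Q|J|\le\sqrt{nk}/2$. The ratio $w(j)=Q(J=j)/p_0$ lies in $[0,1]$, and for each $j$ it tends to $1$ as $nk\to\infty$.

Up to normalization, the laws of $J$ under $X$ and $X'$ are $wF+e_1$ and $wG+e_2$, where
$$\|e_1\|,\ \|e_2\|\le2\omega\,\mathbb E_Q(1+|J|)/p_0\le C\omega nk .$$
Since $r\le2^{r-1}\le R^{r-1}$, we have $k=rR\le R^r\le e^{nr/A}$. Writing $y=nr\ge A\ln2$, we obtain
$$\omega nk\le2y\,e^{y/A-\kappa y/2}.$$
As $A\to\infty$, this tends to $0$ and $nk\to\infty$, uniformly in $k$ and $q$. By dominated convergence, the two laws of $J$ tend to $F$ and $G$ in $\|\cdot\|$, uniformly in $k$ and $q$.

Fix $A$ so large that the two values of $\rho(J)$ differ by at least $(\rho(G)-\rho(F))/2$ and have modulus at most $n$. By (R1), $\rho(\sum_iX_i)=k/2+\rho(J)/n$, and likewise for $X'$. Finally, $n\le(A+3)\ln R$. ∎

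### C.2 Proof of the lower bound in Theorem 5.2

Lemma C.1 covers $q\ge k/2$. For $q<k/2$, take its pair for $2q$ coordinates. Repeat each coordinate $\lfloor k/(2q)\rfloor\ge k/(4q)$ times, and pad with zeros to length $k$. Any $q$ of the new coordinates involve at most $q$ old ones, so the $q$-marginals still agree. By (R1), the risks differ by at least $c_\rho k/q$. This suffices, because $\ln\frac k{k-q}\ge q/k$. ∎

### C.3 Proof of the impossibility result (Theorem 4.4)

Apply Lemma C.1 with $k=K$ and $q=K-1$. The midpoint of the two risks lies in $[b,\,b+5/2]$. Multiply all losses by the factor in $[4/9,1]$ that moves this midpoint to $b$, and set every reward to $1$. Let $\nu$ be the law with the smaller risk and $\nu'$ the other.

The full set $[L]$ is unsafe under $\nu'$. Under $\nu$ it is safe and optimal, with risk gap at least $c_\rho/\ln K\ge c_\rho/(3\ln b)$. Every proper subset is safe under $\nu$ by monotonicity. Its losses have the same law under $\nu'$, so it is safe there too. Thus both laws are instances even if all proper subsets are seeds.

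Until $[L]$ is first played, the observations have the same law under $\nu$ and $\nu'$. So for a $\delta$-safe policy,
$$\mathbb P_\nu\big([L]\text{ is ever played}\big)=\mathbb P_{\nu'}\big([L]\text{ is ever played}\big)\le\delta .$$
Under $\nu$, every other solution has regret at least $1$ per round. ∎

### C.4 Proof of Theorem 4.2

**Two nearby laws.** Let $f(p)=\rho(\mathrm{Bern}(p))$. This function is nondecreasing and $\lambda$-Lipschitz, with $f(0)=0$ and $f(1)=1$. It therefore increases by at least $1/2$ on $[\frac1{4\lambda},1-\frac1{4\lambda}]$.

Split this interval into $\lfloor b/(8\Gamma)\rfloor\ge1$ equal pieces. On one piece $[p,p']$ we have $f(p')-f(p)\ge4\Gamma/b$. After decreasing $p'$ if necessary,
$$\frac{b\,(f(p')-f(p))}{2+f(p)+f(p')}=\Gamma,\qquad p'-p\le\frac{16\,\Gamma}b .$$
The Bernoulli divergence then satisfies $\mathrm{kl}(p',p)\le\frac{(p'-p)^2}{p(1-p)}\le C\lambda\Gamma^2/K^2$.

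Put $a=4b/\big(K(2+f(p)+f(p'))\big)\le1$. Suppose that $K$ items share the loss $a(1+V)/2$. Their total has risk $b-\Gamma$ if $V\sim\mathrm{Bern}(p)$, and $b+\Gamma$ if $V\sim\mathrm{Bern}(p')$. In both cases, every proper subset has risk at most $(b+\Gamma)(K-1)/K\le b$.

**Instances.** Take disjoint paths $P_0,\dots,P_N$ of $K$ items each. The solutions are the subsets of paths, and all except $P_1,\dots,P_N$ are seeds. Items in $P_0$ have loss $0$ and reward $1-\frac1{2K}$. For $j\ge1$, items in $P_j$ have reward $1$ and loss $a(1+V_j)/2$, where the $V_j$ are independent.

Under $\nu=\nu_0$, every $V_j\sim\mathrm{Bern}(p')$ and $S^\star=P_0$. Under $\nu_j$, we change $V_j$ to $\mathrm{Bern}(p)$, so that $S^\star=P_j$ with risk gap $\Gamma$. In each instance, every other safe solution has mean gap at least $1/2$.

**Change of measure.** Let $M_j$ count the rounds in which a nonempty subset of $P_j$ is played. A $(1/T)$-safe policy has at most one unsafe round in expectation. Hence
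$$\sum_{j\ge1}\mathbb E_0M_j\le2\,\mathrm{Reg}_{\nu_0}(T)+1,\qquad\mathbb E_j[T-M_j]\le2\,\mathrm{Reg}_{\nu_j}(T)+1 .$$
The divergence between the histories under $\nu_0$ and $\nu_j$ is $\mathbb E_0[M_j]\,\mathrm{kl}(p',p)$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$. Combined with Markov's inequality, it gives
$$\tfrac12e^{-\mathbb E_0[M_j]\,\mathrm{kl}(p',p)}\le\mathbb P_0(M_j\ge T/2)+\mathbb P_j(M_j<T/2)\le T^{-1+o(1)}.$$
So $\mathbb E_0M_j\ge(1-o(1))\ln T/\mathrm{kl}(p',p)$. Summing over $j$ completes the proof. ∎

## D Additional Discussions and Future Research

**Dependence on the risk measure.** Theorems 5.1 and 5.2 are sharp in $b$, $k$ and $q$ for each fixed $\rho$. They do not determine the dependence on the level $\alpha$ of CVaR. We have not optimized the constants, and $6\lambda/\ln b$ improves on the Lipschitz margin $1$ only when $b>e^{6\lambda}$.

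**Binary losses.** The hard laws in Theorem 4.4 use $O(\ln b)$ loss values, and the logarithmic rate is invisible on the Boolean cube. Two laws on $\{0,1\}^k$ with the same $(k-1)$-marginals differ by $\theta\,2^{-k}(-1)^{\sum_ix_i}$ for some $|\theta|\le2$. Their functions $H$ therefore differ by at most $2^{1-k}\max_j\binom{k-2}j=O(k^{-1/2})$. Finding the critical margin for each alphabet size is a natural next question.

**Computation.** The number $N$ can be exponential in $L$, and our guarantees are statistical. Theorem 4.2 shows that the sum over non-seeds cannot be removed from a bound of this form. It would be useful to identify models of dependence in which a few joint observations certify many solutions at once.
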